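# A Constant Integrality Gap for Balanced Single-Hub Network Loading with Proportional Fleet Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Service network design models require the vehicles of each fleet type to be balanced at every location. These constraints are usually regarded as a cause of weak linear programming bounds. We prove that in single-hub network loading they guarantee a bound within an absolute constant factor of the optimum. The network is an arbitrary directed graph with asymmetric lengths, and there may be any number of fleet types. We assume that a flight costs its length times a factor depending on the fleet type, that packages can be split and transferred freely, and that there are no deadlines, plane counts, or landing limits. The bound comes from the standard strong formulation, and a deterministic polynomial-time algorithm finds a design within the same factor. This unifies the constant-factor theorems for the asymmetric traveling salesman problem and for single-sink buy-at-bulk network design. With |H| hubs the gap is O(|H|) and can be Ω(|H|^{1/3}). Without balance, or without proportional costs, it is unbounded even for one hub. The proof rounds a new kind of composite variable by means of the Kadison–Singer theorem.

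---

An express carrier collects small loads on small aircraft, consolidates them onto larger aircraft, and moves them to a hub. Every aircraft must then return to a place where it is needed again. Armacost, Barnhart, and Ware (2002) traced the poor bounds of conventional models for this problem to two sources. The linear programming (LP) relaxation buys fractions of planes, and the aircraft balance constraints spread those fractions through the network. Their extreme route and composite variable formulations gave much better bounds in practice. They left open how widely such formulations apply.

We study the worst-case form of that question. When fleets are mixed, ramp transfers are unrestricted, and every fleet must be balanced, can a formulation of polynomial size have a gap that does not grow with the network?

On a symmetric network, balance costs at most a factor of two, because any flight can be mirrored. A directed network, such as a cyclic time-space network, has no mirror flights. Directed network design is also known for very large integrality gaps. We show that for hub traffic it is the balance constraints that remove those gaps.

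Our model has proportional fleet costs and free splitting and transfer of packages. It has no deadlines, plane counts, or landing limits. For this model the contributions are as follows:

- Prove a *constant integrality gap* for one hub. The constant does not depend on the network, the demands, the capacities, or the number of fleet types. With |H| hubs the bound is O(|H|).
- Give a *polynomial-time rounding algorithm* with the same guarantee. Its main step chooses consolidation points so that the feeder aircraft can be brought back cheaply.
- Identify the *limits of the result*. The gap is unbounded if balance is dropped, if some arcs are closed to packages, or if two fleet types have unrelated costs. It can grow polynomially with the number of hubs.

The constant we obtain is very large. The result is structural and does not predict the gap on a particular instance.

Section 1 gives the formulation and reviews earlier work. Section 2 converts an LP solution into composite variables, rounds them, and builds an integral design. Section 3 treats the cases outside the theorem.

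## 1. Background

### 1.1. Overview of the Planning Problem

Let $(N,A)$ be a directed network with lengths $c_a\ge0$, and let $H\subseteq N$ be the set of hubs. Each fleet type $f\in F$ has a capacity $u_f>0$ and a cost factor $\sigma_f>0$. Flying arc $a$ once with type $f$ costs $\sigma_fc_a$. We call such costs *proportional*.

Commodity $k\in K$ has volume $b_k>0$, origin $O(k)$, and destination $D(k)$. At least one of its two endpoints is a hub. Packages may be split, may use every arc, and may change aircraft at any node. As in Armacost et al. (2002), moving and handling packages is free. All data are rational.

A *flow* is a vector $g\in\mathbb R_+^A$, and its length is $c(g)=\sum_ac_ag_a$. We write $\operatorname{div}g$ for outflow minus inflow at each node, and $g[S]$ for the total flow on arcs leaving $S\subseteq N$. A *circulation* has divergence zero, so it satisfies $g[S]=g[N\setminus S]$. The shortest-path distance from $v$ to $v'$ is $c(v,v')$. For any other vector $p$ and index set $I$, we write $p(I)=\sum_{i\in I}p_i$.

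### 1.2. Balanced Network Loading Formulation

Let $y_a^f$ be the number of type $f$ flights on arc $a$. Let $x_a^{kf}$ be the fraction of commodity $k$ carried by those flights. The strong formulation (*SF*) is

$$\min\ \sum_{f\in F}\sigma_f\,c(y^f)$$

subject to

$$\sum_f\operatorname{div}x^{kf}=\mathbf 1_{O(k)}-\mathbf 1_{D(k)},\qquad k\in K,\tag{1}$$

$$\sum_kb_kx_a^{kf}\le u_fy_a^f,\qquad a\in A,\ f\in F,\tag{2}$$

$$0\le x_a^{kf}\le y_a^f,\qquad a\in A,\ f\in F,\ k\in K,\tag{3}$$

$$\operatorname{div}y^f=0,\qquad f\in F,\tag{4}$$

$$y^f\in\mathbb Z_+^A,\qquad f\in F.\tag{5}$$

Constraints (4) are the aircraft balance constraints. Constraints (2) and (3) put the load of type $f$ on arc $a$ in $y_a^f$ times the polytope $\{p:0\le p\le b,\ p(K)\le u_f\}$. The maximal vertices of this polytope are the capacity allocations that define the extreme routes of Armacost et al. (2002). Thus *SF* is a compact form of their extreme route idea, applied leg by leg.

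Constraints (3) exclude no integral design. If the total capacity $\sum_fu_fy^f$ of a balanced integral design can carry the packages, we remove cycles from each commodity's flow and divide the flow on each arc among the types in proportion to capacity. This satisfies (1)–(3).

Let $z_{IP}$ and $z_{LP}$ be the optimal values of *SF* and its LP relaxation. Our main result, Theorem 1 in §2.6, is that $z_{IP}\le C|H|\,z_{LP}$ for an absolute constant $C$.

### 1.3. Literature Review

Express shipment models with aircraft balance appear in Kim et al. (1999) and Armacost et al. (2002). Pedersen et al. (2009) study general design-balanced models, and Andersen et al. (2009) treat several fleets. This work evaluates its methods mainly by computation.

Two special cases of our model have known constant-factor guarantees. With one hub and symmetric lengths it is, up to a constant factor, single-sink buy-at-bulk network design. Guha et al. (2009) gave the first constant-factor algorithm for that problem, and Talwar (2002) proved a constant integrality gap. We borrow their scheme of consolidating in stages over geometrically spaced types. We also use redistribution along a tour, as in Gupta et al. (2007). With one fleet type of very large capacity and demand at every node, the model is the asymmetric traveling salesman problem (ATSP). Svensson et al. (2020) proved a constant gap for ATSP, and Traub and Vygen (2022) reduced it.

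These results do not combine directly. A large aircraft must collect from consolidation points, and the many small aircraft that feed those points must return to their own gateways. The cost of that return depends jointly on all the points chosen. We know of no earlier constant or polylogarithmic guarantee for the asymmetric balanced problem, even with two fleet types.

Without balance, the model contains the directed Steiner tree problem. That problem has a polynomial gap in the number of terminals (Zosin and Khuller 2002) and is hard to approximate within a polylogarithmic factor (Halperin and Krauthgamer 2003). Ene et al. (2016) showed that balance helps in a different task, single-source routing in a given network.

Our rounding draws on work on thin subgraphs. Asadpour et al. (2017) balance a subgraph cheaply by bounding its cuts in terms of a circulation. Harvey and Olver (2014) and Anari and Oveis Gharan (2015) obtain thin trees from the Kadison–Singer theorem of Marcus et al. (2015), using edges of low effective resistance. Those arguments select edges among nodes that the LP already connects well. We must select whole feeder systems, and the LP may open each of their centers by an arbitrarily small amount. Sections 2.1–2.4, which do this, are the new part of the argument.

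### 1.4. Results Used in the Proofs

We use LP duality, the integrality of minimum cost flows, and the following three facts.

**Fact 1** (Gale 1957). Let $W$ be a flow and let $e\in\mathbb R^N$ satisfy $e(N)=0$. There is a flow $g\le W$ with $\operatorname{div}g=e$ if and only if $e(S)\le W[S]$ for all $S\subseteq N$.

**Fact 2.** Let $h\in X\subseteq N$. Let $Y$ be a rational circulation with $Y[S]\ge1$ whenever $S\subseteq N\setminus\{h\}$ meets $X$. A closed walk through $X$ of length at most $23\,c(Y)$ can be found in polynomial time.

Indeed, Eulerian splitting-off (Jackson 1988, Frank 1989) removes the nodes outside $X$ while preserving the connectivities within $X$. The Held–Karp value of the ATSP instance on $X$ is therefore at most $c(Y)$. The algorithm of Traub and Vygen (2022) is within a factor $22+\epsilon$ of that value.

**Fact 3.** There is an absolute integer constant $\kappa\ge1$ with the following property. Let $T_i$ be positive semidefinite matrices with $\sum_iT_i\preceq I$ and $\operatorname{tr}T_i\le\epsilon\le1$. Then there are signs with $\|\sum_i\pm T_i\|\le\kappa\sqrt\epsilon$. For rational matrices the signs can be found in deterministic polynomial time.

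This is the Kadison–Singer theorem for matrices of arbitrary rank. Existence follows from Bownik (2024, Theorem 1.5) by pairing each $T_i$ with a zero matrix. The algorithm is due to Jadbabaie et al. (2026); see Ezeunala and Jiang (2026) for rank one. Our bound on the integrality gap uses only existence.

## 2. Composite Variables and Rounding

Until the proof of Theorem 1, all commodities have the same destination $h$. Fix a feasible solution $(x,y)$ of the LP relaxation. By (4), no aircraft travels between strongly connected components. We may therefore restrict the network to the component of $h$, where all distances are finite.

We locate each commodity at its origin. Thus $c(k,v)$ means $c(O(k),v)$, and for $S\subseteq N$, $b(S)$ is the volume originating in $S$. Where convenient we regard $b$ as a vector on $N$.

For $0<M\le\infty$, define the circulation

$$G_M=\sum_f\min\{u_f,M\}\,y^f .$$

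This is the capacity of the LP solution when no aircraft is credited with more than $M$. It satisfies

$$G_M[S]\ge\min\{b(S),M\},\qquad S\subseteq N\setminus\{h\}.\tag{6}$$

To see this, scale down the volumes originating in $S$ until their total is $\min\{b(S),M\}$. All of this volume leaves $S$. By (2) and (3), its load on type $f$ and arc $a$ is at most $\min\{u_f,M\}y_a^f$.

Sections 2.1–2.4 choose consolidation points for one finite value of $M$. In those sections we measure volume in units of $M$. Thus $M=1$, and we write $G=G_1$.

### 2.1. The Composite Variable Representation

**Definition 1.** A *composite* $j$ consists of a center $v_j\in N$ and vectors $\alpha_j,\beta_j\in\mathbb R_+^K$ such that

$$\alpha_j(K)=\beta_j(K)=1,\qquad\alpha_j\le b,\qquad\beta_j\le b.$$

Its cost is $\hat c_j=\sum_k\big(\alpha_j(k)\,c(k,v_j)+\beta_j(k)\,c(v_j,k)\big)$.

A composite collects one full load at its center and sends the emptied capacity back to origins that can use it. The two sets of origins may be disjoint, so a single composite need not be balanced.

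**Proposition 1.** *In polynomial time we can find a set $J$ of at most $|N|$ composites and weights $z_j>0$ such that, after a dummy commodity of volume 1 is added at $h$,*

$$\sum_jz_j\alpha_j=\sum_jz_j\beta_j=b,\qquad\sum_jz_j\hat c_j\le2\,c(G).\tag{7}$$

**Proof.** We begin without the dummy commodity. Let $\mathcal P$ be the set of assignments $s\in\mathbb R_+^{K\times N}$ satisfying

$$\sum_vs_{kv}=b_k\ \text{ for all }k,\qquad s_{kv}\le b_kt_v\ \text{ for all }k\text{ and }v\ne h,$$

where $t_v=\sum_ks_{kv}$. This set is nonempty, because everything may be assigned to $h$. We claim that for some $s\in\mathcal P$, the amounts $s_{kv}$ can be sent simultaneously from $k$ to $v$ with total flow $g\le G$.

Suppose not. Separating $G$ from the polyhedron of sufficient capacity vectors gives arc lengths $\ell\ge0$ with

$$\min_{s\in\mathcal P}\sum_{k,v}s_{kv}\,\ell(k,v)>\ell(G).$$

Dualize the equations of $\mathcal P$. We obtain prices $\pi_k\le\ell(k,h)$ with $\sum_kb_k\pi_k>\ell(G)$ such that, for each $v\neq h$,

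$$\sum_k(\ell(k,v)-\pi_k)\,p_k\ge0\quad\text{whenever }0\le p_k\le b_k\,p(K)\text{ for all }k.$$

Put $K_v=\{k:\ell(k,v)<\pi_k\}$. Then $K_h$ is empty. Also $b(K_v)<1$ for $v\ne h$, since otherwise the restriction of $b$ to $K_v$ would violate the last display.

Follow any path from $k$ to $h$ until it first reaches a node at distance at least $\pi_k$ from $k$. This segment has length at least $\pi_k$, and $k\in K_v$ for the tail $v$ of each of its arcs. Decomposing $x$ into paths and cycles and using (2) and (3), we get

$$\sum_kb_k\pi_k\le\sum_{a=(v,v')}\ell_a\sum_f\sum_{k\in K_v}b_kx_a^{kf}\le\ell(G).$$

This contradiction proves the claim. We can find $s$ and $g$ by linear programming.

Because $G$ is a circulation, the flow $G-g$ has divergence $t-b$. Decomposing it gives return amounts $r_{vk}\ge0$ with $\sum_kr_{vk}=t_v$, $\sum_vr_{vk}=b_k$, and

$$\sum_{k,v}\big(s_{kv}\,c(k,v)+r_{vk}\,c(v,k)\big)\le c(G).\tag{8}$$

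Now add the dummy commodity $k_0$ with $s_{k_0h}=r_{hk_0}=1$, and update $t_h$. Since $t_h\ge1$, the inequality $s_{kv}\le b_kt_v$ holds at every node.

For each $v$ with $t_v>0$, form a composite with center $v$, weight $z_v=t_v$, and

$$\alpha_v(k)=\frac{s_{kv}}{t_v},\qquad\beta_v(k')=\sum_k\ \sum_{v':\,t_{v'}>0}\frac{r_{vk}}{t_v}\cdot\frac{s_{kv'}}{b_k}\cdot\frac{r_{v'k'}}{t_{v'}}.$$

Thus returning capacity follows a return, a pickup, and a second return. Each factor is a transition probability, so $\beta_v(K)=1$. The marginals of $s$ and $r$ give the equations in (7). The detour spreads the capacity: from $s_{kv'}\le b_kt_{v'}$ we get $\beta_v(k')\le\sum_{v'}r_{v'k'}=b_{k'}$. The same inequality gives $\alpha_v\le b$.

In total, $s$ and $r$ are each traversed twice. The cost bound follows from (8) and the triangle inequality. □

We keep the dummy commodity in $K$ through §2.4. It does not affect $b(S)$ when $h\notin S$.

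### 2.2. Certified Composites

Selecting a composite strands capacity away from where it started. We now identify composites for which this displacement is small in a suitable sense.

Put $\mu_j=\alpha_j+\beta_j$. Form a bipartite graph on the disjoint union $V=K\cup J$, with edge weights $w_{kj}=z_j\mu_j(k)$. Then

$$\sum_jw_{kj}=2b_k,\qquad\sum_kw_{kj}=2z_j,\qquad w_{kj}\le2z_jb_k.\tag{9}$$

For $\xi\in\mathbb R^V$, define

$$L_k(\xi)=\sum_jw_{kj}(\xi_k-\xi_j)^2,\qquad L=\sum_kL_k .$$

For $U\subseteq V$, the weight of the cut around $U$ is $w[U]=L(\mathbf 1_U)$. We write $b(U)$ for $b(U\cap K)$. We identify quadratic forms with their matrices, and $L^+$ is the pseudoinverse of $L$.

**Definition 2.** A *certificate* for composite $j$ consists of a set $K^j\subseteq K$ and linear functions $q_{jk}$ on $\mathbb R^V$, for $k\in K^j$, with the following properties:

(a) $\alpha_j(K^j)\ge\frac12$ and $\beta_j(K^j)\ge\frac12$.

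(b) $b_k(\xi_k-q_{jk}(\xi))^2\le L_k(\xi)$ for all $\xi$ and all $k\in K^j$.

(c) $\operatorname{tr}(L^+Q_j)\le4$, where $Q_j$ is the positive semidefinite form

$$Q_j(\xi)=\min_{\zeta\in\mathbb R}\sum_{k\in K^j}\mu_j(k)\,(q_{jk}(\xi)-\zeta)^2 .$$

Taking $\zeta=\xi_j$ and using (b) gives

$$z_jQ_j(\xi)\le2\sum_kw_{kj}\Big(\frac{L_k(\xi)}{b_k}+(\xi_k-\xi_j)^2\Big).$$

By (9), any set $J^*$ of certified composites therefore satisfies

$$\sum_{j\in J^*}z_jQ_j\preceq6L.\tag{10}$$

We do not need to certify every composite. It is enough that certified composites be plentiful in every set that is poorly connected to the rest of the graph.

**Proposition 2.** *In polynomial time we can find a set $J^*\subseteq J$, with a certificate for each member, such that*

$$b(U)\le12\,\big(w[U]+z(J^*\cap U)\big)\qquad\text{for all }U\subseteq V.\tag{11}$$

**Proof.** Start with $J^*=\emptyset$. A minimum cut computation either verifies (11) or finds a violating set $U$. We show that such a set yields a certificate for a composite not yet in $J^*$. The procedure then ends within $|J|$ rounds.

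Put $B=b(U)$ and $D=w[U]$. Both $D$ and $z(J^*\cap U)$ are less than $B/12$.

*Construction.* Define

$$e_j=\sum_{k\in U\cap K}w_{kj},\qquad J'=\{j\in U\cap J:e_j\ge z_j\},$$

$$d_k=\sum_{j\in J'}w_{kj},\qquad K'=\{k\in U\cap K:d_k\ge b_k\}.$$

A composite in $U\setminus J'$ has more edge weight leaving $U$ than staying in $U$. Hence

$$\sum_{k\in U\cap K}(2b_k-d_k)\le D.\tag{12}$$

For $k\in U\cap K$ with $d_k>0$, let $q_k(\xi)=\sum_{j\in J'}w_{kj}\xi_j/d_k$. For each $j\in J'$, we propose the certificate with $K^j=K'$ and $q_{jk}=q_k$. Jensen's inequality gives $d_k(\xi_k-q_k(\xi))^2\le L_k(\xi)$, so (b) holds.

*Property (a).* By (9) and (12), $z(J')\ge\frac12\sum_{k\in U\cap K}d_k\ge B-D/2$. Each commodity in $U\setminus K'$ has $d_k<2b_k-d_k$. The edges from $J'$ to these commodities therefore weigh at most $D$. So do the edges from $J'$ to $K\setminus U$. If $j\in J'$ fails (a), its edges to $K\setminus K'$ weigh more than $z_j/2$. The composites that fail (a) thus have total $z$-weight at most $4D$.

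*Property (c).* In this step, $j$ ranges over $J'$ and $k$ ranges over the commodities in $U$ with $d_k>0$. Put $P_{kj}=w_{kj}/\sqrt{d_ke_j}$ and $\chi_j=\sqrt{e_j}\,\xi_j$, so that $(P\chi)_k=\sqrt{d_k}\,q_k(\xi)$. Let $\lambda_i$ and $\phi_i$ be the eigenvalues and orthonormal eigenvectors of $P^{\mathsf T}P$. A weighted mean minimizes the weighted sum of squared deviations, so

$$L(\xi)\ge\sum_{k,j}w_{kj}(q_k(\xi)-\xi_j)^2=\|\chi\|^2-\|P\chi\|^2=\sum_i(1-\lambda_i)\langle\phi_i,\chi\rangle^2 .$$

The second expression is nonnegative, so $0\le\lambda_i\le1$. Define vectors $g_i$ by $\langle g_i,\xi\rangle=\sqrt{1-\lambda_i}\,\langle\phi_i,\chi\rangle$. Then $\langle g_i,\xi\rangle^2\le L(\xi)$ for all $\xi$. Taking $\xi=L^+g_i$ gives $g_i^{\mathsf T}L^+g_i\le1$. Moreover,

$$\sum_jz_jQ_j(\xi)\le\sum_j\min_\zeta\sum_kw_{kj}(q_k(\xi)-\zeta)^2=\|P\chi\|^2-\|P^{\mathsf T}P\chi\|^2=\sum_i\lambda_i\langle g_i,\xi\rangle^2 .$$

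Since $w_{kj}\le2z_jb_k\le2e_jb_k$, it follows that

$$\sum_jz_j\operatorname{tr}(L^+Q_j)\le\sum_i\lambda_i=\sum_{k,j}\frac{w_{kj}^2}{d_ke_j}\le\sum_k2b_k\le2B.$$

The composites that fail (c) thus have total $z$-weight at most $B/2$.

The valid certificates cover weight at least $B/2-9D/2>B/8>z(J^*\cap U)$. At least one of them belongs to a composite outside $J^*$. □

### 2.3. Selecting Composites

For $j\in J^*$, let $\alpha'_j$ and $\beta'_j$ agree with $\alpha_j$ and $\beta_j$ on $K^j$ and vanish elsewhere. In this subsection, sums over $j$ run over $J^*$. Fix the absolute constants

$$\eta=\frac1{200},\qquad\theta=\Big(\frac{\eta}{48\kappa}\Big)^2,\qquad\gamma=\frac\theta8 .$$

On triples $(\xi,\varphi,\psi)\in\mathbb R^V\times\mathbb R^K\times\mathbb R^K$, define the forms

$$Z_j=Q_j(\xi)+\langle\alpha_j',\varphi\rangle^2+\langle\beta_j',\psi\rangle^2,\qquad R=6L(\xi)+\sum_kb_k\varphi_k^2+\sum_kb_k\psi_k^2 .$$

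**Proposition 3.** *In polynomial time we can find integers $n_j\ge0$ such that*

$$-\eta R\preceq\sum_j(\theta n_j-z_j)Z_j\preceq\eta R,\qquad\sum_jn_jZ_j\preceq\frac2\theta R,\qquad\theta\sum_jn_j\hat c_j\le\sum_jz_j\hat c_j.\tag{13}$$

**Proof.** Equations (7) and (10) and Jensen's inequality give $\sum_jz_jZ_j\preceq R$. So the second inequality of (13) follows from the first. Since $\sum_k\alpha_j'(k)^2/b_k\le1$, and likewise for $\beta'_j$, property (c) gives $\operatorname{tr}(R^+Z_j)\le\frac46+2<3$.

Every $Z_j$ vanishes on the kernel of $R$, so we factor out that kernel. Choose rational coordinates in which $R\preceq I\preceq4R$. To obtain them, diagonalize $R$ by symmetric Gaussian elimination and rescale the coordinates by powers of two. In these coordinates, $\sum_jz_jZ_j\preceq I$ and $\operatorname{tr}Z_j\le3$.

We round one binary digit at a time, following Lovász et al. (1986). First round each weight down to a multiple of $\theta2^{-T}$, where $T$ is chosen so that $3|J|\theta2^{-T}\le\eta/8$. This changes the weighted matrix sum by at most $\eta/8$ in norm.

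For $t=T,\dots,1$, suppose that all weights are multiples of $\theta2^{-t}$ and that the weighted sum is at most $2I$. Consider the indices whose weights are odd multiples. Their matrices $\theta2^{-t-1}Z_j$ have sum at most $I$ and traces at most $3\theta2^{-t-1}$. Apply Fact 3, and change these weights by $\pm\theta2^{-t}$ according to the signs. If this raises the cost, reverse all the signs.

The weights remain nonnegative and become multiples of $\theta2^{-t+1}$. The matrix sum changes by at most $\kappa\sqrt{6\theta}\,2^{-t/2}$. Over all steps these changes total at most $6\kappa\sqrt\theta=\eta/8$, so the bound $2I$ persists. The final weights have the form $\theta n_j$, and the total error has norm at most $\eta/4$. Because $I\preceq4R$, this proves (13). □

Call commodity $k$ *covered* if $\sum_jn_j\alpha_j'(k)\ge b_k$, and let $\bar K$ be the set of covered commodities. The next result shows that every set of commodities is either substantially covered or well connected to the rest of the graph.

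**Proposition 4.** *For every $U\subseteq V$,*

$$b(U)\le120\,w[U]+96\,b(U\cap\bar K).$$

**Proof.** Let $U'$ be the set of uncovered commodities in $U$. Apply (13) to $(0,\mathbf 1_{U'},0)$. Since $\alpha_j'(U')\le1$ and $\theta\le\eta$,

$$\sum_jz_j\,\alpha'_j(U')^2\le\theta\sum_jn_j\,\alpha'_j(U')+\eta\,b(U')\le2\eta\,b(U).$$

Put $\bar z=z(J^*\cap U)$. Split each $\alpha_j'$ into its parts outside $U$, in $U\cap\bar K$, and in $U'$. Property (a) and the inequality $t\le\frac14+t^2$ give

$$\frac{\bar z}2\le\sum_{j\in J^*\cap U}z_j\,\alpha_j'(K)\le w[U]+b(U\cap\bar K)+\frac{\bar z}4+2\eta\,b(U).$$

Substituting the resulting bound on $\bar z$ into (11) yields $b(U)\le60\,w[U]+48\,b(U\cap\bar K)+96\eta\,b(U)$. Finally, $96\eta<\frac12$. □

The selected composites may overlap heavily at some origins. Nevertheless, each can be given a constant amount of volume of its own.

**Proposition 5.** *There are vectors $0\le s_j^0\le n_j\alpha_j'$ and $0\le r_j^0\le n_j\beta_j'$ such that*

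$$s_j^0(K)=r_j^0(K)=\gamma n_j,\qquad\sum_js_j^0\le b,\qquad\sum_jr_j^0\le b.$$

*They can be found by maximum flow computations.*

**Proof.** We treat $s^0$; the argument for $r^0$ is the same. For $J_0\subseteq J^*$, put $p=\sum_{j\in J_0}n_j\alpha'_j$ and $\bar n=n(J_0)$. By the max-flow min-cut theorem, it suffices to show that $\sum_k\min\{b_k,p_k\}\ge\gamma\bar n$ for every $J_0$.

Take $\varphi_k=p_k/b_k$. The Cauchy–Schwarz inequality and (13) give

$$\Big(\sum_k\frac{p_k^2}{b_k}\Big)^2=\Big(\sum_{j\in J_0}n_j\langle\alpha_j',\varphi\rangle\Big)^2\le\bar n\cdot\frac2\theta\sum_k\frac{p_k^2}{b_k}.$$

Hence $\sum_kp_k^2/b_k\le2\bar n/\theta$. Property (a) gives $p(K)\ge\bar n/2$. The quantity $\theta p_k/2-\theta^2p_k^2/(16b_k)$ is at most $p_k$ and at most $b_k$. Summing it over $k$, we obtain

$$\sum_k\min\{b_k,p_k\}\ge\frac{\theta\bar n}4-\frac{\theta\bar n}8=\gamma\bar n.\qquad\square$$

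### 2.4. Restoring Balance

We can now choose consolidation points. The following result says that all volume can reach these points, and that each point is joined to the hub by capacity $M$.

**Proposition 6.** *There is an absolute constant $C_0\ge1$ with the following property. For every rational $M>0$, we can find in polynomial time a set $X\subseteq N$ containing $h$ and a circulation $W$ with $c(W)\le C_0\,c(G_M)$, such that for all $S\subseteq N\setminus\{h\}$,*

$$W[S]\ge\begin{cases}b(S)&\text{if }S\cap X=\emptyset,\\ M&\text{if }S\cap X\ne\emptyset.\end{cases}\tag{14}$$

**Proof.** As before, take $M=1$. Let $X=\{h\}\cup\{v_j:n_j>0\}$.

For every $j\in J$ and $k\in K$, send $z_j\alpha_j(k)$ from $k$ to $v_j$ and $z_j\beta_j(k)$ from $v_j$ to $k$, along shortest paths. By (7), the result is a circulation $E$ with $c(E)\le2c(G)$. For $S\subseteq N$, let $U_S\subseteq V$ consist of the commodities and composites located in $S$. Each edge cut by $U_S$ corresponds to flow that enters or leaves $S$, so

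$$w[U_S]\le2E[S].\tag{15}$$

*Loads.* From now on, $j$ ranges over the composites with $n_j>0$. Choose $0\le s_j^1\le n_j\alpha_j'$ so that $\sum_js_j^1$ equals $b$ on $\bar K$ and vanishes elsewhere. Put

$$s_j=s_j^0+s_j^1,\qquad m_j=s_j(K),\qquad r_j=\frac{m_j}{\gamma n_j}\,r_j^0 .$$

Then $r_j(K)=m_j$ and $0<m_j\le2n_j$. Therefore

$$s_j\le2n_j\alpha'_j,\qquad r_j\le\frac2\gamma n_j\beta_j',\qquad\sum_j(s_j+r_j)\le\frac4\gamma\,b.\tag{16}$$

Let $\Phi$ be the flow that sends $s_j(k)$ from $k$ to $v_j$ and $r_j(k)$ from $v_j$ to $k$, along shortest paths. By (13) and (16), $c(\Phi)\le2c(E)/(\gamma\theta)$.

*Imbalance.* Fix $S\subseteq N$, and let $\xi=\mathbf 1_{U_S}$. Let $\zeta_j$ attain the minimum that defines $Q_j(\xi)$. The flow of composite $j$ is conserved at its center, so

$$(\operatorname{div}\Phi)(S)=\sum_j\frac1{m_j}\sum_{k,k'}s_j(k)\,r_j(k')\,(\xi_k-\xi_{k'}).$$

Because $\xi$ is a 0–1 vector, $|\xi_k-\xi_{k'}|=(\xi_k-\xi_{k'})^2$. Using (b), (16), and (13), we obtain

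$$\begin{aligned}|(\operatorname{div}\Phi)(S)|&\le2\sum_j\sum_{k\in K^j}(s_j(k)+r_j(k))\,(\xi_k-\zeta_j)^2\\&\le4\sum_j\sum_{k\in K^j}(s_j(k)+r_j(k))\Big(\frac{L_k(\xi)}{b_k}+(q_{jk}(\xi)-\zeta_j)^2\Big)\\&\le\frac{16}\gamma L(\xi)+\frac8\gamma\sum_jn_jQ_j(\xi)\ \le\ \rho\,w[U_S],\end{aligned}$$

where $\rho=112/(\gamma\theta)$.

By (15) and Fact 1, there is a flow $\Psi\le2\rho E$ with $\operatorname{div}\Psi=-\operatorname{div}\Phi$. Thus $W'=\Phi+\Psi$ is a circulation. Set

$$W=240E+(W'+G)/\gamma .$$

Its length is at most an absolute constant times $c(G)$.

*Cuts.* Suppose first that $S$ is disjoint from $X$. Then $\Phi$ carries all covered volume out of $S$, so $W'[S]\ge b(U_S\cap\bar K)$. Proposition 4, inequality (15), and $1/\gamma\ge96$ give

$$b(S)\le240E[S]+96W'[S]\le W[S].$$

Suppose next that $h\notin S$ and that $S$ contains a selected center $v_j$. The load $s_j^0$ has total at least $\gamma$, and at most $b(S)$ of it originates in $S$. The rest enters $S$. Because $W'$ is a circulation, $W'[S]\ge\max\{0,\gamma-b(S)\}$. Adding (6) gives $W'[S]+G[S]\ge\gamma$, and so $W[S]\ge1$. □

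### 2.5. Integral Flights for One Fleet Type

A fractional circulation can be replaced by whole aircraft once the points where volume is loaded and unloaded lie on a common tour.

**Proposition 7.** *Let $W$ be a circulation, and let $e\in\mathbb Q^N$ satisfy $e(N)=0$ and $e(S)\le W[S]$ for all $S$. Let $T$ be a closed walk through the support of $e$. For any capacity $u>0$, we can find in polynomial time an integral circulation $\bar y$ such that $u\bar y$ supports a flow with divergence $e$ and*

$$c(\bar y)\le c(W)/u+2c(T).$$

**Proof.** Regard $T$ as an integral circulation. List the nodes $v_1,\dots,v_n$ of the support in the order in which $T$ first visits them. Along the segment from $v_i$ to $v_{i+1}$, send the amount $(e_{v_1}+\dots+e_{v_i})\bmod u$, taken in $[0,u)$. This defines a flow $t\le uT$ for which $e'=(e-\operatorname{div}t)/u$ is integral.

By Fact 1, there is a flow $g\le W$ with divergence $e$. The flows

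$$g_1=(g+uT-t)/u,\qquad g_2=(W-g+t)/u$$

have divergences $e'$ and $-e'$, and their sum is $W/u+T$. Replace them by integral minimum cost flows $\bar g_1$ and $\bar g_2$ with the same divergences. Then $\bar y=\bar g_1+\bar g_2+T$ is an integral circulation of the stated length. The flow $u\bar g_1+t\le u\bar y$ has divergence $e$. □

### 2.6. Bounds and Strength

We now apply Proposition 6 at each volume where a larger fleet type becomes economical. Proposition 7 moves the packages between consecutive sets of consolidation points.

**Theorem 1.** *There is an absolute constant $C$ such that every instance of the model in §1.1 with a feasible LP relaxation satisfies*

$$z_{LP}\le z_{IP}\le C\,|H|\,z_{LP}.$$

*A feasible solution of SF with cost at most $C|H|z_{LP}$ can be found in deterministic polynomial time.*

**Proof.** First suppose that all commodities end at $h$. Let $z^*$ be the cost of the fixed LP solution $(x,y)$.

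*Choice of fleet types.* Let $\nu(f)=\sigma_f/u_f$ be the cost of type $f$ per unit of capacity, and let $F_1=F$. While $F_i$ is nonempty, define:

- $\tau_i=\min\{\sigma_f:f\in F_i\}$;
- $f_i$, a type minimizing $\nu(f)$ among all $f\in F$ with $\sigma_f\le2\tau_i$, and $\nu_i=\nu(f_i)$;
- $F_{i+1}=\{f\in F:\nu(f)\le\nu_i/2\}$.

These definitions imply $\tau_{i+1}>2\tau_i$ and $\nu_{i+1}\le\nu_i/2$. The process therefore ends with $F_{m+1}=\emptyset$ for some $m\le|F|$. Put $M_i=\tau_{i+1}/\nu_i$ for $i<m$, and $M_m=\infty$.

Fix a type $f$ and consider the terms $\nu_i\min\{u_f,M_i\}$. If $f\in F_{i+1}$, the term is at most $\tau_{i+1}$, which is at most $\sigma_f$. Otherwise the term is at most $\nu_iu_f$, which is less than $2\sigma_f$. The values $\tau_{i+1}$ grow geometrically and the values $\nu_iu_f$ decay geometrically. The terms therefore sum to at most $2\sigma_f+4\sigma_f$, and

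$$\sum_{i=1}^m\nu_i\,c(G_{M_i})\le6z^* .\tag{17}$$

*Consolidation points.* For $1\le i<m$, obtain $X_i$ and $W_i$ from Proposition 6 with $M=M_i$. Each application uses the original demands and the same LP solution. Let $X_m=\{h\}$ and $W_m=G_\infty$. Let $X_0$ consist of $h$ and all origins, and let $W_0=0$.

By (14), (6), and the max-flow min-cut theorem, all volume can be moved to $X_i$ within the capacity $W_i$. Let $p^i$ be the resulting distribution of volume on $X_i$. In particular, $p^0=b$ and $p^m=b(N)\mathbf 1_h$. Because $W_i$ is a circulation, $|b(S)-p^i(S)|\le W_i[S]$ for all $S$.

Define

$$Y_0=\sum_fy^f,\qquad Y_i=W_i/M_i\quad(1\le i<m),\qquad Y_m=0.$$

Each $Y_i$ satisfies $Y_i[S]\ge1$ whenever $S\subseteq N\setminus\{h\}$ meets $X_i$. For $i=0$ this follows from (1) and (3). For $1\le i<m$ it follows from (14), and for $i=m$ there is no such set.

*Flights.* For $i=1,\dots,m$, Fact 2 gives a closed walk through $X_{i-1}\cup X_i$ of length at most $23\,c(Y_{i-1}+Y_i)$. Apply Proposition 7 with this walk and with

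$$e=p^{i-1}-p^i,\qquad W=W_{i-1}+W_i,\qquad u=u_{f_i}.$$

Fly the resulting circulation with type $f_i$. Every fleet is then integral and balanced. The package flows of the $m$ stages sum to a flow with divergence $p^0-p^m$. A path decomposition of this flow takes every commodity to $h$, so the design is feasible.

*Cost.* The design costs at most

$$\sum_{i=1}^m\Big(\nu_i\,c(W_{i-1}+W_i)+46\,\sigma_{f_i}\,c(Y_{i-1}+Y_i)\Big).$$

Since $\sigma_{f_1}\le2\min_f\sigma_f$, we have $\sigma_{f_1}c(Y_0)\le2z^*$. For $1\le i<m$, we have

$$\nu_i+\nu_{i+1}\le2\nu_i,\qquad\sigma_{f_i}+\sigma_{f_{i+1}}\le3\tau_{i+1}=3\nu_iM_i .$$

By Proposition 6 and (17), the cost is at most

$$92z^*+140\sum_{i=1}^m\nu_i\,c(W_i)\le(92+840C_0)\,z^* .$$

*General commodities.* Divide the commodities into at most $2|H|$ groups, each having one hub as its common destination or its common origin. An optimal LP solution for the whole instance is feasible for each group. A group with a common origin reduces to the case above by reversing all arcs. The sum of the designs for the groups is feasible, and the theorem holds with $C=2(92+840C_0)$.

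The algorithm uses linear programs, network flows, rational linear algebra, and the algorithms of Facts 2 and 3. Each is called polynomially often on rational data of polynomial size. The eigenvectors in Proposition 2 occur only in the analysis. □

Two extensions follow at once. First, suppose that volumes and capacities are integers, as when demand is measured in containers. Each group is routed by a single network flow, so the same design carries whole containers. Second, suppose that the true cost of each flight lies between $\sigma_fc_a$ and $\Lambda\sigma_fc_a$. Then the theorem holds with $C\Lambda$ in place of $C$.

## 3. Cases Outside the Theorem

The first two examples use the directed Steiner tree construction of Zosin and Khuller (2002).

**Example 1 (No balance).** Let $a\ge2$ be an integer, and take $n=a^2$ gateways. There is one fleet type, with $u=\sigma=1$. The hub $h$ must deliver volume $1/n$ to each gateway. Create a node $P$ for every set of $a$ gateways, and nodes $Q^-$ and $Q^+$ for every set $Q$ of $a+1$ gateways. The arcs are:

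- $h\to P$, of length $a$;
- $P\to Q^-$ for $P\subset Q$, of length 0;
- $Q^-\to Q^+$, of length 1;
- $Q^+\to t$ for each gateway $t\in Q$, of length 0.

Delete constraints (4), and put $y=1/\binom{n-1}{a}$ on every arc. Gateway $t$ has one path through $P$ and $Q=P\cup\{t\}$ for each $P$ not containing $t$. These paths are arc-disjoint, so $y$ is feasible for the relaxation. Its cost is $an/(n-a)+n/(a+1)\le3a$. The sum of its entries is at most $3n$.

An integral design that reaches $r$ gateways costs at least $r$. Indeed, each set $P$ it uses costs $a$ and contains $a$ gateways. Each set $Q$ it uses costs 1 and adds one gateway to such a set. The gap is therefore at least $\sqrt n/3$.

The same gap occurs with balance if some arcs are closed to packages. Add the reverse of every arc, with length 0, for empty flights only. Deadlines can close arcs to packages in just this way, so Theorem 1 does not extend to arbitrary deadlines.

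**Example 2 (Many hubs).** Take $|H|=a^3$ copies of Example 1, indexed cyclically, and impose balance. For each $i$, add a *ring arc* $o_i\to o_i'$ of length $1/a$. Add arcs of length 0 from $o_i'$ to every node of copy $i$, and from every node of copy $i$ to $o_{i+1}$.

The fractional flights of Example 1 can be balanced by sending at most $3n$ aircraft around the ring. Hence $z_{LP}\le|H|(3a+3n/a)=6a|H|$.

Suppose an integral design reaches $r_i$ gateways of copy $i$ from its hub without leaving the copy. It pays at least $r_i$ inside that copy. The volume for the other gateways of the copy must cross every ring arc. The ring arcs therefore cost at least

$$\frac{|H|}a\sum_i\frac{n-r_i}n=\sum_i(n-r_i).$$

Thus $z_{IP}\ge n|H|$, and the gap is at least $a/6=|H|^{1/3}/6$.

**Example 3 (Unrelated fleet costs).** Take two complete directed graphs, on nodes $v_1,\dots,v_n$ and $v_1',\dots,v_n'$. Join them by the cycle $v_1,v_1',v_2,v_2',\dots,v_n,v_n',v_1$. There are two fleet types, both of capacity 1. Type 1 costs 0 inside the complete graphs and $2n$ on each cycle arc. Type 2 costs $2n$ inside the complete graphs and 1 on each cycle arc. One unit must travel from $v_1$ to the hub $v_1'$.

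The relaxation flies $1/n$ of a type 2 aircraft around the cycle and uses type 1 elsewhere, at cost 2. A balanced integral design must either make a flight of cost $2n$ or fly the entire cycle with type 2. The gap is at least $n$.

Finally, hard plane counts cannot be added to the algorithmic statement unless P = NP. Take one fleet type of large capacity and positive demand at every node other than the hub. With the limit $\sum_ay_a\le|N|$, a design exists exactly when the network has a Hamiltonian cycle.

## 4. Conclusions

Aircraft balance can spread fractional values through a network and slow a branch-and-bound search. In the worst case, however, it protects the quality of the bound. For single-hub network loading with proportional costs, the strong formulation has an unbounded gap without balance and a constant gap with it. The composite variables used in the proof never have to be enumerated, because a small and sufficient collection can be extracted from the compact relaxation.

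Several questions remain. The true constant is probably far smaller than ours. The worst-case gap for $|H|$ hubs lies between $\Omega(|H|^{1/3})$ and $O(|H|)$. Example 1 rules out general deadlines, but it leaves open deadlines derived from geographic flying times, which are the ones that arise in overnight networks.
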